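\documentclass[runningheads,a4paper]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage{enumitem}

\newcommand{\cf}[1]{\langle #1\rangle}
\newcommand{\live}{\mathit{live}}
\newcommand{\dead}{\mathit{dead}}
\newcommand{\Next}{\mathit{Next}}
\newcommand{\Pop}{\mathit{Pop}}
\newcommand{\BP}{\mathcal{BP}}

\begin{document}

\title{BCARET Model-Checking for Pushdown Systems: A Short Proof by Summaries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{BCARET Model-Checking by Summaries}
\institute{}
\maketitle

\begin{abstract}
BCARET extends CTL with operators that jump from a procedure call to its return point. Nguyen and Touili stated that BCARET model-checking for Pushdown Systems (PDSs), with standard or regular valuations, reduces to membership in an Alternating B\"uchi Pushdown System (ABPDS) of polynomial size. We give a short, self-contained proof. Runs are taken to be infinite, return points are determined by the stack, and a regular valuation is given by one automaton per literal. We show that the abstract successors are themselves generated by pushdown rules, so that the usual product construction for CTL handles all the operators. The resulting ABPDS is weak, and a plain fixpoint iteration decides membership within the time bounds originally stated.
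\end{abstract}

\section{Introduction}

Recursive programs are commonly modelled by Pushdown Systems (PDSs), and CTL model-checking for this model is well understood \cite{BEM,Wal,ST}. Many specifications also need to relate a call to its matching return. CARET \cite{AEM} expresses such properties in linear time, and the fixpoint logic of \cite{ACM} does so in branching time. Nguyen and Touili \cite{NT} introduced BCARET, a logic in the style of CTL where each temporal operator has a \emph{global} version and an \emph{abstract} version that skips over calls. Their main theorem reduces BCARET model-checking to membership in an Alternating B\"uchi Pushdown System (ABPDS), both for standard and for regular valuations. An exponential time bound then follows from the ABPDS algorithm of Song and Touili \cite{ST}.

In \cite{NT}, an abstract step over a call is carried out inside the ABPDS. The pending formula is written on the return address, the callee is simulated, and the formula is recovered after the return. A correctness proof must therefore follow annotated stacks through the callee, whether it returns or not, for each abstract operator. This is delicate: the rule for $AX^a$ printed in \cite{NT} fails on a nondeterministic callee (Remark~\ref{rem:example}).

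We avoid this simulation by two observations.
\begin{itemize}
\item The control locations in which a callee can return do not depend on the caller's stack. A call that returns is thus a single pushdown rule, which can be computed beforehand.
\item A callee can run forever iff it has a run when the bottom symbol $\sharp$ is put in place of its return address. A call that does not return is thus also described by a single rule.
\end{itemize}
After this (Lemma~\ref{lem:sum}), abstract and global operators differ only in the set of rules they use. One structural induction proves the reduction for all of them (Theorems~\ref{th:std} and~\ref{th:reg}). Our ABPDS is weak, so the general algorithm of \cite{ST} is not needed either: a short iteration gives the time bounds (Theorems~\ref{th:mem}, \ref{th:stdtime} and~\ref{th:regtime}). No outside result is used. We treat the whole logic, with arbitrary internal rules and possible deadlocks. Where \cite{NT} is informal, we fix the meaning in Sections~\ref{sec:pds} and~\ref{sec:logic}: runs are infinite, a call returns when its return address reaches the top of the stack, and the undefined successor $\bot$ satisfies no formula.

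The tools are classical. Procedure summaries go back to \cite{SP,RHS}, and to \cite{BEM} in the form used here. The product with a CTL formula is that of \cite{KVW}, adapted to PDSs and regular valuations in \cite{ST}; it rests on the fixpoint equations of \cite{EC}. The iteration in Theorem~\ref{th:mem} is the property transformer method of Burkart and Steffen \cite{BS}. Apart from \cite{NT}, the closest work is \cite{GMN}, where a similar logic, BranchCaRet, is also decided through ABPDSs. We have not compared the details of that construction with ours, and claim no priority for any single ingredient. Our contribution is the short proof obtained by combining them.

Section~\ref{sec:pds} presents PDSs and their summary rules, and Section~\ref{sec:logic} recalls BCARET. Standard valuations are treated in Section~\ref{sec:std} and regular ones in Section~\ref{sec:reg}. Section~\ref{sec:concl} concludes.

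\section{Pushdown Systems with Calls and Returns}\label{sec:pds}

\begin{definition}
A (labelled) PDS $\mathcal P=(P,\Gamma,\Delta,\sharp)$ consists of finite nonempty sets $P$ of control locations, $\Gamma$ of stack symbols and $\Delta$ of rules, and a bottom symbol $\sharp\notin\Gamma$. The rules have the forms
\[
\cf{p,\gamma}\xrightarrow{call}\cf{q,\gamma_1\gamma_2},\qquad
\cf{p,\gamma}\xrightarrow{ret}\cf{q,\epsilon},\qquad
\cf{p,\gamma}\xrightarrow{int}\cf{q,u},
\]
with $p,q\in P$, $\gamma,\gamma_1,\gamma_2\in\Gamma$ and $u\in\Gamma^*$. We write $|\Delta|$ for their total length.
\end{definition}

Let $\Gamma_\sharp=\Gamma\cup\{\sharp\}$. A \emph{stack} is a word over $\Gamma_\sharp$ that ends with $\sharp$, and a \emph{configuration} is a pair $\cf{p,\omega}$ of a control location and a stack. So we write the bottom symbol explicitly, and we also allow it inside a stack. This is harmless, because no rule applies to $\sharp$.

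For $t=\cf{q,u}$ we put $t\omega=\cf{q,u\omega}$. Every configuration is uniquely of the form $h\omega$ with $h\in P\times\Gamma_\sharp$, its \emph{head}. A rule $h\to t$ gives the \emph{steps} $h\omega\Rightarrow t\omega$. A \emph{run} is an infinite sequence of consecutive steps, each recorded with its rule. A configuration is \emph{live} if a run starts from it, and \emph{dead} otherwise.

\subsection{Global and abstract successors}

Consider a run $c_0c_1c_2\ldots$ The \emph{global successor} of $c_0$ on this run is $c_1$. Its \emph{abstract successor} depends on the first rule.
\begin{itemize}
\item For an $int$ rule, it is $c_1$.
\item For a $ret$ rule, it is the special value $\bot$.
\item For a $call$ rule, with $c_1=\cf{q,\gamma_1\gamma_2\omega}$, it is the \emph{return point}: the first later configuration whose stack is $\gamma_2\omega$. If there is none, it is $\bot$.
\end{itemize}
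This description of the return point is the one used in \cite[Section~5.2]{NT}.

For $b\in\{g,a\}$ (global, abstract), the \emph{$b$-successors} of a configuration are those it has on some run starting from it. We let $\bot$ be its own only successor. A \emph{$b$-path} is an infinite sequence in which each element is followed by one of its $b$-successors; thus a finite abstract path is padded with $\bot$. A dead configuration has no successor and starts no path. A live one has a $b$-successor, and each of its $b$-successors is live or $\bot$.

\subsection{Summary rules}

Let $\Pop=\{(q,\gamma,r)\in P\times\Gamma\times P\mid\cf{q,\gamma\sharp}\Rightarrow^*\cf{r,\sharp}\}$. This is the least set that contains $(p,\gamma,q_j)$ whenever $\Delta$ has a rule $\cf{p,\gamma}\to\cf{q_0,\gamma_1\cdots\gamma_j}$, $j\ge0$, and the set contains $(q_{i-1},\gamma_i,q_i)$ for $1\le i\le j$. Indeed, $\Pop$ is closed under this condition. Conversely, a sequence of steps that removes $\gamma$ splits, after its first step, into shorter sequences that remove $\gamma_1,\dots,\gamma_j$ in turn. So $\Pop$ is computed in at most $|P|^2|\Gamma|+1$ passes over the rules, each of cost $O(|P|^2|\Delta|)$.

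We define three sets of rules, and write $h\to_x t$ for a rule of $\Delta_x$.
\begin{itemize}
\item $\Delta_g$ contains all rules of $\Delta$.
\item $\Delta_a$ contains the $int$ rules, and the rule $\cf{p,\gamma}\to\cf{r,\gamma_2}$ whenever $\cf{p,\gamma}\xrightarrow{call}\cf{q,\gamma_1\gamma_2}$ and $(q,\gamma_1,r)\in\Pop$.
\item $\Delta_\bot$ contains the $ret$ rules, and the rule $\cf{p,\gamma}\to\cf{q,\gamma_1\sharp}$ whenever $\cf{p,\gamma}\xrightarrow{call}\cf{q,\gamma_1\gamma_2}$.
\end{itemize}
Each has total length $O(|P||\Delta|)$. The words ``live'' and ``dead'' always refer to runs of $\mathcal P$.

\begin{lemma}\label{lem:sum}
The $b$-successors of $h\omega$ other than $\bot$ are the live configurations $t\omega$ with $h\to_b t$. Moreover, $\bot$ is an abstract successor of $h\omega$ iff $t\omega$ is live for some rule $h\to_\bot t$.
\end{lemma}

\begin{proof}
A run is a step to a live configuration, followed by a run from there. This settles global successors, and the abstract successors given by $int$ and $ret$ rules.

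Consider a call from $h\omega$ to $\cf{q,\gamma_1\gamma_2\omega}$. The steps before the return point do not read $\gamma_2\omega$. They are therefore exactly the steps possible from $\cf{q,\gamma_1\sharp\omega}$, with $\gamma_2$ in place of this $\sharp$. Reaching the return point $\cf{r,\gamma_2\omega}$ corresponds to reaching $\cf{r,\sharp\omega}$, where no rule applies. Hence some run starting with this call has return point $\cf{r,\gamma_2\omega}$ iff $(q,\gamma_1,r)\in\Pop$ and $\cf{r,\gamma_2\omega}$ is live. Some such run has no return point iff $\cf{q,\gamma_1\sharp\omega}$ is live. \qed
\end{proof}

\subsection{Multi-automata}

A \emph{multi-automaton} \cite{BEM} is a nondeterministic finite automaton over $\Gamma$ with one initial state for each $p\in P$. It recognizes $\cf{p,\omega}$ if, from the initial state for $p$, it accepts the part of $\omega$ above the topmost $\sharp$. The sets of configurations recognized in this way are called \emph{regular}.

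\section{The Logic BCARET}\label{sec:logic}

\begin{definition}[\cite{NT}]
With $e$ ranging over a finite set $AP$ of atomic propositions, $Q\in\{E,A\}$ and $b\in\{g,a\}$, the BCARET formulas are
\[
\varphi::=true\mid false\mid e\mid\neg e\mid\varphi\vee\varphi\mid\varphi\wedge\varphi\mid QX^b\varphi\mid Q[\varphi U^b\varphi]\mid Q[\varphi R^b\varphi].
\]
\end{definition}

The formulas $e$ and $\neg e$ are the \emph{literals}. $Cl(\varphi)$ is the set of subformulas of $\varphi$, literals being indivisible, and $|\varphi|=|Cl(\varphi)|$. A \emph{valuation} $\lambda$ maps each $e\in AP$ to a set of configurations. It is \emph{standard} if membership in $\lambda(e)$ depends only on the control location, and \emph{regular} if every $\lambda(e)$ is regular.

As in \cite[Section~5.2]{NT}, $\bot$ satisfies no formula. At a configuration $c$, constants, literals and Boolean connectives have their usual meaning. Reading $E$ as ``some'' and $A$ as ``every'', we have:
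\begin{itemize}
\item $c\vDash_\lambda QX^b\phi_1$ iff some/every $b$-successor of $c$ satisfies $\phi_1$.
\item $c\vDash_\lambda Q[\phi_1U^b\phi_2]$ iff on some/every $b$-path $c_0c_1\ldots$ from $c$, there is an $i$ such that $c_i\vDash_\lambda\phi_2$ and $c_j\vDash_\lambda\phi_1$ for all $j<i$.
\item $c\vDash_\lambda Q[\phi_1R^b\phi_2]$ iff on some/every $b$-path $c_0c_1\ldots$ from $c$, each $i$ is such that $c_i\vDash_\lambda\phi_2$ or $c_j\vDash_\lambda\phi_1$ for some $j<i$.
\end{itemize}

These clauses make sense in any graph, with sets of vertices in place of formulas. We recall their fixpoint characterization \cite{EC}.

\begin{lemma}\label{lem:ctl}
Let $V_1,V_2$ be sets of vertices of a graph in which every vertex has a successor. Then $Q[V_1\,U\,V_2]$ is the least solution of $Z=V_2\cup(V_1\cap QX\,Z)$, and $Q[V_1\,R\,V_2]$ is the greatest solution of $Z=V_2\cap(V_1\cup QX\,Z)$.
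\end{lemma}

\begin{proof}
Splitting off the first edge of a path shows that $Q[V_1\,U\,V_2]$ solves the first equation. Let $Z$ be any solution. For $Q=E$, the first vertex of a witnessing path is in $Z$, by backward induction from the vertex in $V_2$. For $Q=A$, a vertex outside $Z$ is outside $V_2$, and it is outside $V_1$ or has a successor outside $Z$. From such a vertex we can thus stay outside $V_2$ forever, or up to and including a vertex outside $V_1$. Either way we get a path violating $V_1\,U\,V_2$. The claim on $R$ follows by complementing all sets and exchanging $E$ and $A$. \qed
\end{proof}

\section{BCARET Model-Checking with Standard Valuations}\label{sec:std}

\subsection{Weak Alternating B\"uchi Pushdown Systems}

\begin{definition}
An ABPDS $\BP=(S,\Gamma_\sharp,\delta,F)$ has a finite set $S$ of control locations and a set $F\subseteq S$ of accepting ones. For each head $h\in S\times\Gamma_\sharp$, $\delta(h)$ is a positive Boolean formula, possibly using $true$ and $false$, over atoms $t\in S\times\Gamma_\sharp^*$. The atoms of $\delta(s,\sharp)$ have the form $\cf{s',\sharp}$. The \emph{size} of $\BP$ is the total length of these formulas.
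\end{definition}

A \emph{run} of $\BP$ is a tree of configurations in which the children of a node $h\omega$ are $t_1\omega,\dots,t_j\omega$, for atoms $t_1,\dots,t_j$ of $\delta(h)$ that together make it true. It is \emph{accepting} if every infinite branch visits $F$ infinitely often. The language $L$ of $\BP$ is the set of roots of accepting runs. (To avoid leaves, as in \cite{NT}, replace $true$ by a move to an accepting sink.)

$\BP$ is \emph{weak} if $S$ is partitioned into linearly ordered \emph{layers}, each included in $F$ (accepting) or disjoint from $F$ (rejecting), such that $\delta(s,\gamma)$ mentions no layer above that of $s$. A configuration is in the layer of its control location.

A set $Y$ of configurations \emph{supports} $h\omega$ if $\delta(h)$ is true when each atom $t$ is read as ``$t\omega\in Y$''. For a layer $K$, we call $Y$ a \emph{$K$-solution} if it agrees with $L$ below $K$, and a configuration in $K$ belongs to $Y$ iff $Y$ supports it. We compare $K$-solutions by inclusion on $K$.

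\begin{lemma}\label{lem:weak}
In a weak ABPDS, $L$ is the greatest $K$-solution if the layer $K$ is accepting, and the least one if $K$ is rejecting.
\end{lemma}

\begin{proof}
$L$ is a $K$-solution, since an accepting run consists of a choice of children and of accepting runs from them. Let $Y$ be any $K$-solution, and let $c$ be in $K$.

Suppose that $K$ is accepting and $c\in Y$. Grow a run from $c$ by always choosing children in $Y$ at nodes in $K$. A child below $K$ is in $L$, and we attach an accepting run to it. Every infinite branch stays in $K$ or enters an attached run, so $c\in L$.

Suppose that $K$ is rejecting and $c\in L\setminus Y$. As $Y$ does not support $c$, an accepting run from $c$ gives it a child outside $Y$. This child is in $L\setminus Y$, hence again in $K$. Repeating the argument gives an infinite branch inside $K$, a contradiction. \qed
\end{proof}

The next theorem replaces the algorithm of \cite{ST} in the weak case. It is used only for the time bounds.

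\begin{theorem}\label{th:mem}
For a weak ABPDS with $n$ control locations and size $m$, whether $\cf{s,\omega}\in L$ can be decided in time $O(n^2|\Gamma|\,m\,4^n+n|\omega|)$.
\end{theorem}

\begin{proof}
Put $T(\omega)=\{s\mid\cf{s,\omega}\in L\}$ for a stack $\omega$, and $T(\epsilon)=\emptyset$. We tabulate monotone maps $f_\gamma:2^S\to2^S$, $\gamma\in\Gamma_\sharp$, such that $T(\omega)=f_\omega(\emptyset)$ for all stacks $\omega$. Here $f_{\gamma_1\cdots\gamma_j}=f_{\gamma_1}\circ\dots\circ f_{\gamma_j}$, and $f_\epsilon$ is the identity. Membership then takes $|\omega|$ table lookups.

We use induction on the number of layers, the case $S=\emptyset$ being trivial. Let $K$ be the top layer, and let $\hat f_\gamma$ be the maps for the system without $K$. Suppose that $K$ is rejecting. Define $f^0_\gamma(X)=\hat f_\gamma(X\setminus K)$ and
\[
f^{i+1}_\gamma(X)=\hat f_\gamma(X\setminus K)\cup\{s\in K\mid\delta(s,\gamma)\text{ is true in }(f^i,X)\},
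\]
where an atom $\cf{s',u}$ is true in $(f^i,X)$ iff $s'\in f^i_u(X)$. By induction on $i$, these maps are monotone in $X$, increase with $i$, and satisfy
\begin{equation}\label{eq:sound}
f^i_\gamma(T(\omega))\subseteq T(\gamma\omega)\quad\text{whenever $\gamma\omega$ is a stack.}
\end{equation}
Indeed, below $K$ the two sides of \eqref{eq:sound} are equal by the choice of $\hat f$. Also, \eqref{eq:sound} for $i$ and monotonicity give $f^i_u(T(\omega))\subseteq T(u\omega)$ for every atom $\cf{s',u}$ of $\delta(s,\gamma)$. So if $s\in K\cap f^{i+1}_\gamma(T(\omega))$, then $L$ supports $\cf{s,\gamma\omega}$, and $s\in T(\gamma\omega)$.

Let $f$ be the limit of the $f^i$, and let $Y=\{\cf{s,\omega}\mid s\in f_\omega(\emptyset)\}$. By \eqref{eq:sound} and monotonicity, $Y\subseteq L$. Below $K$, $Y$ agrees with $L$. Since $f_u(f_\omega(\emptyset))=f_{u\omega}(\emptyset)$, the recurrence for $f$ at $X=f_\omega(\emptyset)$ says that $Y$ is a $K$-solution. Lemma~\ref{lem:weak} gives $Y=L$.

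If $K$ is accepting, start from $f^0_\gamma(X)=\hat f_\gamma(X\setminus K)\cup K$. The maps now decrease with $i$ and \eqref{eq:sound} is reversed. So the $K$-solution $Y$ contains $L$, and Lemma~\ref{lem:weak} again gives $Y=L$.

For a layer $K$, each round but the last changes one of at most $|K||\Gamma_\sharp|2^n$ bits for good. There are thus $O(n|\Gamma|2^n)$ rounds in all. A round takes $O(m2^n)$ operations on subsets of $S$, each of cost $O(n)$. \qed
\end{proof}

\subsection{From BCARET to membership in a weak ABPDS}\label{sec:red}

Fix a PDS $\mathcal P$, a standard valuation $\lambda$ and a formula $\varphi$. The ABPDS $\BP_\varphi$ has the stack alphabet $\Gamma_\sharp$ and the control locations $P\times(Cl(\varphi)\cup\{\live,\dead\})$. For $t=\cf{q,u}$, we abbreviate $\cf{(q,\phi),u}$ by $t^\phi$. Intuitively, $c^\phi$ claims that $\phi$ holds at $c$.

Lemma~\ref{lem:sum} tells us how to quantify over the successors of a configuration with head $h$. With the empty disjunction false and the empty conjunction true, let
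\begin{align*}
\Next_E^b(h,\psi)&=\bigvee_{h\to_b t}(t^{\live}\wedge t^\psi),\\
\Next_A^g(h,\psi)&=\bigwedge_{h\to_g t}(t^{\dead}\vee t^\psi),\\
\Next_A^a(h,\psi)&=\bigwedge_{h\to_a t}(t^{\dead}\vee t^\psi)\ \wedge\bigwedge_{h\to_\bot t}t^{\dead}.
\end{align*}
Since no path starts from a dead configuration, we also use the guards $G_E(h,\theta)=h^{\live}\wedge\theta$ and $G_A(h,\theta)=h^{\dead}\vee\theta$. For $h\in P\times\Gamma_\sharp$ and $\phi\in Cl(\varphi)$, the transitions are:
\begin{enumerate}[label=($\alpha$\arabic*),leftmargin=*]
\item $\delta(h^{\live})=\bigvee_{h\to_g t}t^{\live}$ and $\delta(h^{\dead})=\bigwedge_{h\to_g t}t^{\dead}$.
\item For a constant or literal $\phi$, $\delta(h^\phi)$ is its truth value at the control location of $h$.
\item For $\phi=\phi_1\circ\phi_2$ with $\circ\in\{\wedge,\vee\}$: $\delta(h^\phi)=h^{\phi_1}\circ h^{\phi_2}$.
\item For $\phi=QX^b\phi_1$: $\delta(h^\phi)=\Next_Q^b(h,\phi_1)$.
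\item For $\phi=Q[\phi_1U^b\phi_2]$: $\delta(h^\phi)=G_Q\big(h,\ h^{\phi_2}\vee(h^{\phi_1}\wedge\Next_Q^b(h,\phi))\big)$.
\item For $\phi=Q[\phi_1R^b\phi_2]$: $\delta(h^\phi)=G_Q\big(h,\ h^{\phi_2}\wedge(h^{\phi_1}\vee\Next_Q^b(h,\phi))\big)$.
\end{enumerate}
The layers are $P\times\{\live\}$, then $P\times\{\dead\}$, then the sets $P\times\{\phi\}$ by increasing length of $\phi$. The accepting layers are those of $\live$ and of the formulas in ($\alpha$6). So $\BP_\varphi$ is weak. It has $|P|(|\varphi|+2)$ control locations and size $O(|P||\varphi|(|\Gamma|+|\Delta|))$.

\begin{theorem}\label{th:std}
For every PDS $\mathcal P$, standard valuation $\lambda$ and BCARET formula $\varphi$, the weak ABPDS $\BP_\varphi$ is computable in polynomial time. For every configuration $\cf{p,\omega}$, we have $\cf{p,\omega}\vDash_\lambda\varphi$ iff $\BP_\varphi$ has an accepting run from $\cf{(p,\varphi),\omega}$.
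\end{theorem}

\begin{proof}
The construction takes polynomial time because the computation of $\Pop$ does. Let $L$ be the language of $\BP_\varphi$.

By ($\alpha$1), the solutions for the layer of $\live$ correspond to the sets $Z$ such that $c\in Z$ iff some step leads from $c$ into $Z$. The live configurations form the greatest such set, since from any member of such a $Z$ one can take steps forever. The solutions for the layer of $\dead$ correspond to the complements of these sets. By Lemma~\ref{lem:weak}, $c^{\live}\in L$ iff $c$ is live, and $c^{\dead}\in L$ iff $c$ is dead. Lemma~\ref{lem:sum} now gives, for every $Y$ that agrees with $L$ on these two layers:
\begin{quote}
$(*)$ With each atom $t$ read as ``$t\omega\in Y$'', $\Next_Q^b(h,\psi)$ is true iff some ($Q=E$) or every ($Q=A$) $b$-successor of $h\omega$ is a configuration $c'\neq\bot$ with $c'^{\,\psi}\in Y$.
\end{quote}

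We prove by induction on $\phi\in Cl(\varphi)$ that $c^\phi\in L$ iff $c\vDash_\lambda\phi$, for all $c$. Recall that $c^\phi\in L$ iff $L$ supports it. This settles ($\alpha$2) and ($\alpha$3), and, by $(*)$, also ($\alpha$4).

Let $\phi$ be as in ($\alpha$5) or ($\alpha$6), and let $K=P\times\{\phi\}$. If $c$ is dead, the guard forces $c^\phi$ out of every $K$-solution when $Q=E$, and into every $K$-solution when $Q=A$. This agrees with the semantics.

For live $c$, the guard has no effect. Consider the graph of the $b$-successor relation on the live configurations and $\bot$, in which every vertex has a successor. Let $V_i$ be the set of vertices satisfying $\phi_i$. By $(*)$ and the induction hypothesis, the condition ``$c^\phi\in Y$ iff $Y$ supports $c^\phi$'' is the equation of Lemma~\ref{lem:ctl} at the vertex $c$, for $Z=\{c'\text{ live}\mid c'^{\,\phi}\in Y\}$. At the vertex $\bot$ that equation just says $\bot\notin Z$, because $\bot\notin V_1\cup V_2$. So the $K$-solutions correspond to the solutions of that equation, and inclusion is preserved. Lemmas~\ref{lem:weak} and~\ref{lem:ctl} both select the least solution for $U$ and the greatest one for $R$. Hence $c^\phi\in L$ iff $c\vDash_\lambda\phi$. \qed
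\end{proof}

The cost $O(|P|^4|\Gamma||\Delta|)$ of computing $\Pop$ is below the bound that follows, so Theorems~\ref{th:mem} and~\ref{th:std} give:

\begin{theorem}\label{th:stdtime}
For a standard valuation $\lambda$, whether $\cf{p,\omega}\vDash_\lambda\varphi$ can be decided in time $O(n^2|\Gamma|\,m\,4^n+n|\omega|)$, where $n=|P|(|\varphi|+2)$ and $m=|P||\varphi|(|\Gamma|+|\Delta|)$.
\end{theorem}

\begin{remark}\label{rem:example}
Consider the rules $\cf{p,\gamma}\xrightarrow{call}\cf{p,\gamma_1\gamma_2}$ and, for $i=1,2$, $\cf{p,\gamma_1}\xrightarrow{ret}\cf{q_i,\epsilon}$ and $\cf{q_i,\gamma_2}\xrightarrow{int}\cf{q_i,\gamma_2}$. Let $e$ hold only at $q_1$. Then $\cf{p,\gamma\sharp}$ satisfies $EX^ae$ but not $AX^ae$. Rules ($\alpha$7) and ($\alpha$8) of \cite{NT} send both formulas to the same configuration $\cf{p,\gamma_1(\gamma_2,e)\sharp}$, so that construction cannot separate them. Here $\Delta_a$ contains both rules $\cf{p,\gamma}\to\cf{q_i,\gamma_2}$, and $\Next_Q^a$ quantifies over them as required.
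\end{remark}

\begin{remark}
Two other conventions need only local changes. To let $\bot$ count as a success for $AX^a$ or for $R^a$, delete the last conjunction of $\Next_A^a$, or add the disjunct $\bigvee_{h\to_\bot t}t^{\live}$ to $\Next_E^a$, in the rule concerned. For $R^a$, the proof then puts $\bot$ into $V_1$ and $V_2$. To deny a return point to a call whose return address is uncovered by an $int$ rule, record in $\Pop$ the label of the last rule used, and move the summary rules ending with $int$ from $\Delta_a$ to $\Delta_\bot$.
\end{remark}

\section{BCARET Model-Checking with Regular Valuations}\label{sec:reg}

Now let $\lambda$ be regular. As in \cite{NT}, each literal $\ell\in Cl(\varphi)$ comes with a multi-automaton $M_\ell$ recognizing the configurations that satisfy $\ell$. We take these automata disjoint, and write $p_\ell$ for the initial state of $M_\ell$ associated with $p$. Let $k$ be their total number of states and $d$ their total number of transitions.

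We obtain $\BP'_\varphi$ from $\BP_\varphi$ by adding the $k$ states as a rejecting bottom layer, and replacing ($\alpha$2) for literals by:
\begin{enumerate}[label=($\beta$\arabic*),leftmargin=*]
\item $\delta((p,\ell),\gamma)=\cf{p_\ell,\gamma}$ for $\gamma\in\Gamma_\sharp$.
\item For a state $q$ of $M_\ell$ and $\gamma\in\Gamma$, $\delta(q,\gamma)$ is the disjunction of the atoms $\cf{q',\epsilon}$ over the transitions $(q,\gamma,q')$ of $M_\ell$. Moreover, $\delta(q,\sharp)$ is $true$ if $q$ is final, and $false$ otherwise.
\end{enumerate}
This system is weak. It has $n$ control locations and size $O(m)$, where now
\begin{equation}\label{eq:nm}
n=|P|(|\varphi|+2)+k,\qquad m=|P||\varphi|(|\Gamma|+|\Delta|)+k|\Gamma|+d.
\end{equation}

\begin{theorem}\label{th:reg}
For every PDS $\mathcal P$, BCARET formula $\varphi$ and regular valuation $\lambda$ given by the automata $M_\ell$, the weak ABPDS $\BP'_\varphi$ is computable in polynomial time. For every configuration $\cf{p,\omega}$, we have $\cf{p,\omega}\vDash_\lambda\varphi$ iff $\BP'_\varphi$ has an accepting run from $\cf{(p,\varphi),\omega}$.
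\end{theorem}

\begin{proof}
By ($\beta$2) and induction on $\omega$, there is an accepting run from $\cf{q,\omega}$ iff $M_\ell$ accepts from $q$ the part of $\omega$ above the topmost $\sharp$. By ($\beta$1), $c^\ell$ is therefore accepted iff $c\vDash_\lambda\ell$. The proof of Theorem~\ref{th:std} uses the valuation only for this base case, so the rest of it applies unchanged. \qed
\end{proof}

As before, Theorem~\ref{th:mem} yields:

\begin{theorem}\label{th:regtime}
For a regular valuation $\lambda$ given by the automata $M_\ell$, whether $\cf{p,\omega}\vDash_\lambda\varphi$ can be decided in time $O(n^2|\Gamma|\,m\,4^n+n|\omega|)$, with $n$ and $m$ as in \eqref{eq:nm}.
\end{theorem}

\noindent\textbf{Comparison with the bounds of \cite{NT}.}
With $N=|P||\varphi|+k$, the time bound stated there is
\[
O\Big(N^2|\Gamma||\varphi|\big((|P||\Gamma||\Delta||\varphi|+d)\,2^{5N}+2^N|\omega|\big)\Big),
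\]
where $k=d=0$ for standard valuations. If $|\varphi|\ge2$, then $n\le2N$, so $4^n\le2^{4N}$. Also $k\le2^N$, so $m=O((|P||\Gamma||\Delta||\varphi|+d)2^N)$. Theorems~\ref{th:stdtime} and~\ref{th:regtime} thus imply this bound, with $|\Delta|$ measuring the total length of the rules. If $|\varphi|=1$, the formula is a constant or a literal, and is checked directly.

The transitions in \cite{NT} are counted in disjunctive normal form. In our system, only the formulas $\Next_A^b$ can cause an exponential expansion. To prevent it, replace each $t^{\dead}\vee t^\psi$, for $t=\cf{q,u}$, by a single atom with a new non-accepting location $(q,\dead\vee\psi)$ that makes this choice in one more step. The result is an equivalent ABPDS with at most $2n$ control locations and $O(m)$ transitions in disjunctive normal form.

\section{Conclusion}\label{sec:concl}

We proved that BCARET model-checking for PDSs, with standard valuations or with regular valuations given by an automaton for each literal, reduces in polynomial time to membership in a weak ABPDS, and can be solved in exponential time. The only argument about calls and returns is Lemma~\ref{lem:sum}, which turns abstract successors into pushdown rules. What remains is CTL model-checking over two sets of rules.

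\end{document}
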